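# The Quadratic Price of Similarity in Memory-Augmented Game Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory-Augmented Monte Carlo Tree Search lets a state borrow the value of similar states, whose true values are assumed to lie within $\varepsilon$ of its own. This paper studies how much playing strength that assumption can guarantee. We consider deterministic binary games of depth $H$ with at most $K$ pairwise dissimilar states per depth, and players that run $T\ge (KH)^2$ simulations, each an actual playout. Let $q=H/\log_2T$ be large, with $\varepsilon q^2\le1$. The optimal error for estimating the game value, or for solving a one-player problem, is $\Theta(\varepsilon q)$. We show that the optimal loss against an opponent is $\Theta(\varepsilon q^2)$ when $K\ge6H$. The lower bound covers all randomized players with unlimited storage and computation. We also give bounds for smaller $K$ and for repeated games, and show that combining the memory with a uniformly accurate offline evaluator is, in the worst case, no better than using one of the two alone, up to a constant factor.

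## 1 Introduction

A search program can save work by treating similar states as interchangeable. Memory-Augmented Monte Carlo Tree Search (M-MCTS) does this by storing searched states and estimating a new state from its stored neighbours (Xiao, Mei, and Müller 2018). Its analysis assumes that the neighbours' true values are within $\varepsilon$ of the queried value, and bounds the error of a single estimate. However, a program is judged by the outcome of a whole game. The same analysis also treats simulation outcomes as unbiased samples of the true value, which actual playouts need not be. We keep the similarity assumption, use actual playouts, and ask how well the best possible program can play.

There are two ways to lose a factor of the horizon. Errors accumulate as values are backed up, and the resulting mistakes accumulate as moves are played. In several single-agent settings the second factor has been removed by better algorithms (Scherrer and Lesner 2012; Efroni, Ghavamzadeh, and Mannor 2020; Weisz et al. 2022).

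We show that no algorithm removes it against an opponent. The opponent can repeatedly lead play into positions that the search has never seen, and there present a new choice that the memory cannot resolve. The table gives the optimal worst-case rates under the conditions of Section 2. The first two rows use known techniques and serve as the baseline.

| Task | Error or loss |
|---|---|
| Estimating the game value | $\Theta(\varepsilon q)$ |
| One game without an opponent | $\Theta(\varepsilon q)$ |
| One game against an opponent, $K\ge6H$ | $\Theta(\varepsilon q^2)$ |
| One game against an opponent, any $K$, deterministic player | $\Theta(\varepsilon q\min(q,K))$ |
| $N$ games against an opponent, $K\ge\min(N,q)$ | $\varepsilon q\,[N+\min(N,K)\min(q,K)]$, up to logarithmic factors in $K$ |

For example, let $\varepsilon=1/H$ and $K=6H$. Polynomially many simulations give the game value to any fixed accuracy. Yet every player with $2^{\sqrt H}$ simulations loses $1/2-o(1)$ on some such game with outcomes in $[0,1]$.

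Section 2 gives the setting. Section 3 proves the lower bounds, and Section 4 gives the corresponding algorithms. Related work and applications follow in Sections 5 and 6, and Section 7 concludes.

## 2 Preliminaries

### The Setting

A game is a tree of depth at most $H$ with root $s_0$. Each nonterminal state has at most two moves and belongs to Max or Min. A side may move several times in a row. Terminal outcomes lie in $[0,1]$, and $V^*(s)$ denotes the minimax value of $s$.

A *$(K,\varepsilon)$-game* also has a reflexive, symmetric *similarity* relation on states of equal depth, with two properties:

- Similar states $s,x$ satisfy $|V^*(s)-V^*(x)|\le\varepsilon$.
- Among any $K+1$ states of equal depth, some two are similar.

In the games that we construct, states carry visible labels, with at most $K$ labels per depth. Two states are similar when they have the same depth and label.

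### Simulations and Loss

The player is Max. It knows the parameters but not the game. In a *simulation* it plays from $s_0$ to a terminal state, choosing the moves of both sides. At each state it observes the side to move, the legal moves, the outcome if there is one, and which previously seen states are similar.

The player also plays $N$ real games, with the same observations, against an opponent who knows the tree. It may use $T\ge2$ simulations in total, at any time. Its randomness, storage and computation are unrestricted. Thus it may use any tree policy, rollout policy or weighting of memory entries.

The *loss* in a real game is $V^*(s_0)$ minus the outcome. Let $\mathcal L_N$ be the smallest expected total loss that a player can guarantee over all $(K,\varepsilon)$-games and all opponents. Logarithms have base 2, and $q=H/\log T$. Our rates hold, with absolute constants, when

$$T\ge(KHN)^2,\qquad q\ge256,\qquad \varepsilon q^2\le1. \tag{1}$$

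## 3 Lower Bounds for Play with Memory

We first give a linear bound that needs no opponent, and then use an opponent to improve it.

### A Linear Bound

**Theorem 1.** *Assume (1). Even for one-player games with $K=1$, every player has worst-case expected total loss $\Omega(\varepsilon qN)$. Every estimate of $V^*(s_0)$ from $T$ simulations has worst-case expected error $\Omega(\varepsilon q)$.*

*Proof.* Let $\ell=\lceil\log(4TH)\rceil$ and $Q=\lfloor H/\ell\rfloor$, so that $q/4\le Q\le q$. Draw $z\in\{0,1\}^\ell$ uniformly. Max plays $Q$ blocks of $\ell$ binary moves. If block $j$ spells $z$, the game ends with outcome $(Q-j+1)\varepsilon$. If no block does, the outcome is 0.

A state reached by a move of block $j$ has value $(Q-j+1)\varepsilon$ or $(Q-j)\varepsilon$. Hence one label per depth suffices.

Compare this with the game in which $z$ has no effect and every outcome is 0. There the $T+N\le2T$ simulated and real plays try at most $2TH$ words. With probability at least $1/2$ none is $z$, and the runs in the two games are identical. The expected total loss is therefore at least $NQ\varepsilon/2$. The expected estimation errors in the two games sum to at least $Q\varepsilon/2$. □

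### A Game with Hidden Gates

The preceding game hides a value difference of order $\varepsilon q$, but uses the whole depth to do so. We now arrange about $q$ such differences so that a single play meets all of them.

Fix positive integers $n,C,W,\ell$, and put $L=C+\ell$ and $J=2^C$. Fix multiples of $\varepsilon$ satisfying $1\ge v_1>\dots>v_{n+1}=0$. Draw the following independently and uniformly:

- a secret word $y_t\in\{0,1\}^C$ for each stage $t\le n$;
- a corridor key $z\in\{0,1\}^\ell$;
- a gate key in $\{0,1\}^\ell$ for each sequence of between 1 and $n$ words from $\{0,1\}^C$.

We define subgames $G(t,m)$ for $1\le t\le n+1$ and $\max(1,t-W+1)\le m\le t$. The whole game is $G(1,1)$. The parameter $W$ allows for a few lucky guesses by Max. On a first reading one may take $W=1$, so that $m=t$.

The subgame $G(n+1,m)$ is terminal, with outcome $v_m$. For $t\le n$, put

$$m'=\min(m+2,t+1),\qquad r=(v_m-v_{m'})/\varepsilon.$$

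Then $G(t,m)$ has four phases.

**Announcement.** Max plays a word $w$ of $C$ moves. It is *right* if $w=y_t$ and *wrong* otherwise. A right announcement with $t-m=W-1$ is called an *escape*.

**Gate.** Min plays $\ell$ moves. The key of this gate is the one indexed by the announcements made so far. If the moves spell the key, play passes to $G(t+1,m')$ after a wrong announcement, and to $G(t+1,m)$ after a right one that is not an escape. In all other cases the challenge begins.

**Challenge.** For $i=1,\dots,C$ in turn, Min either enters corridor $i$ or passes. At $i=C$ it must enter.

**Corridor.** In corridor $i$, Min plays $r$ blocks of $\ell$ moves, and the game ends with outcome $v_m$. There is one exception. If $w_i\ne y_{t,i}$ and block $j$ spells $z$, the game ends at once with outcome $v_{m'}+(j-1)\varepsilon$.

The label of a state consists of $t$, $m$, the phase of its next move, and one further item:

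| Phase | Further item |
|---|---|
| Announcement | the part of $w$ played so far |
| Gate | $w$ |
| Challenge, step $i$ | $(w_i,\dots,w_C)$ |
| Corridor $i$ | $(i,w_i)$ |

Terminal states of a corridor keep its label. The state $G(n+1,m)$ is labelled as an empty announcement.

**Lemma 1.** *Suppose that $K\ge2W(J+Cn)$, and that $(t+r)L\le H$ for every $G(t,m)$ with $t\le n$. Then $G(1,1)$ is a $(K,\varepsilon)$-game of depth at most $H$, and $G(t,m)$ has value $v_m$. No outcome exceeds $v_1$.*

*Proof.* If $w_i=y_{t,i}$, every state in corridor $i$ has value $v_m$. Otherwise, consider a state reached by a move of block $j$. Its value is $v_{m'}+(j-1)\varepsilon$ if the moves of that block so far form a prefix of $z$, and $v_{m'}+j\varepsilon$ if not. The entrance has value $v_{m'}$. So corridor states with equal depth and label differ in value by at most $\varepsilon$.

The challenge state at step $i$ has value $v_m$ if $w_i,\dots,w_C$ are all correct, and $v_{m'}$ otherwise.

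Now use backward induction on $t$. After a wrong announcement, every exit from the gate has value $v_{m'}$, including the exit to $G(t+1,m')$. After a right announcement, every exit has value $v_m$. An announcement state therefore has value $v_m$ if its moves form a prefix of $y_t$, and $v_{m'}$ otherwise. Thus $G(t,m)$ has value $v_m$, and outside the corridors equal labels imply equal values.

The announcement and gate states of stage $t$ occupy depths $[(t-1)L,tL)$. Its challenge states occupy depths $[tL,tL+C)$. Each of these two groups contributes at most $WJ$ labels at any depth. There are at most $2CnW$ corridor labels. A corridor ends by depth $tL+C+r\ell\le(t+r)L$, and its outcomes are at most $v_m$. □

The opponent that we use plays the key at every gate. Call a gate *open* once a real game has reached it. Call a stage *cracked* once a real announcement at that stage has been right.

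We compare the actual match with an *ideal match*. In the ideal match, $z$ has no effect, and a gate key has an effect only when its gate is open. Both matches are considered only up to the first escape in a real game. On histories that no game could produce, extend the player arbitrarily within its budget.

**Lemma 2.** *The two matches coincide with probability at least $1-TH2^{-\ell}$. In the ideal match, for any set $I$ of stages, the probability that all stages in $I$ are cracked during the first $N'$ games is at most $(N'/J)^{|I|}$.*

*Proof.* Before an escape, real games do not enter corridors. So the matches coincide until a simulation spells $z$ in a corridor block, or spells the key of a gate that is not open. In the ideal match, those keys are uniform given the history. Each attempt succeeds with probability $2^{-\ell}$, and there are at most $TH$ attempts. This proves the first claim.

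For the second claim, fix the keys and the player's random choices. The labels and outcomes seen in the ideal match depend on $y_1,\dots,y_n$ only through whether the real announcements were right. Hence the $k$th distinct word announced at an uncracked stage is right with conditional probability $1/(J-k+1)$.

The same law results if we draw independent uniform ranks $\rho_t\in\{1,\dots,J\}$ and declare the $\rho_t$th distinct word at stage $t$ to be right. Cracking stage $t$ within $N'$ games requires $\rho_t\le N'$. □

### Improved Bounds with an Opponent

**Theorem 2.** *Let $H\ge4$, $K\ge6H$ and $\varepsilon q^2\le1$, and put*

$$Q=\left\lfloor\frac{H}{\log T+4\log H}\right\rfloor.$$

*For every player there are a $(K,\varepsilon)$-game and an opponent such that, with probability at least $1-1/H-1/\log T$, the loss in the first game is at least $\varepsilon Q(Q-1)/2$.*

*Proof.* We may assume $Q\ge2$. Choose

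$$n=Q-1,\quad W=1,\quad C=\lceil\log H\rceil,\quad \ell=\lceil\log(TH^2)\rceil,\quad v_t-v_{t+1}=(Q-t)\varepsilon.$$

Then $t+r=Q$ and $QL\le H$. Also $2(J+Cn)\le2(2H+H)\le K$, and $v_1=\varepsilon Q(Q-1)/2\le1$. So Lemma 1 applies.

By Lemma 2, the matches differ with probability at most $1/H$. Some announcement in the first ideal game is right with probability at most $n/J\le1/\log T$. If neither event occurs, play reaches $G(n+1,n+1)$ and the outcome is 0. □

This opponent does not need to know the tree. It can find each gate key by trying all $2^\ell$ words and watching for the label of the next stage. That takes at most $2TH^3$ simulations in all.

The next theorem covers every $K$ and repeated games. Here the player may guess some secret words, and we take $W>1$ so that these guesses rarely lead to an escape.

**Theorem 3.** *Assume (1), and let $\kappa=K/\log^2(2K)$. Then*

$$\mathcal L_N=\Omega\big(\varepsilon q\,[N+\min(N,\kappa)\min(q,\kappa)]\big).$$

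*For $N=1$, every deterministic player has worst-case loss $\Omega(\varepsilon q\min(q,K))$.*

*Proof.* Theorem 1 gives the term $\varepsilon qN$, which also proves the first claim when $\kappa<1600$. Assume $\kappa\ge1600$, and set

$$Q=\lfloor q/4\rfloor,\qquad N'=\min(N,\lfloor\kappa/100\rfloor),\qquad n=\min(\lfloor Q/2\rfloor,\lfloor\kappa/100\rfloor).$$

Note that $n\ge16$. Choose

$$J=2^C\in[16N',32N'),\quad W=\lceil\log n\rceil+3,\quad \ell=\lceil\log(4TH)\rceil,\quad v_m-v_{m+1}=\lfloor Q/4\rfloor\varepsilon.$$

Then $t+r\le Q$, $L\le4\log T$ and $v_1\le1$. With $\lambda=\log(2K)$ we have $W,C\le\lambda$, so

$$2W(J+Cn)\le2\lambda(32+\lambda)\kappa/100\le K.$$

Thus Lemma 1 applies.

We bound the probability of an escape in the first $N'$ ideal games. In each game the lag $t-m$ starts at 0. A right announcement raises it by one. A wrong announcement lowers it by one, unless it is already 0. An escape is an announcement that would raise it to $W$.

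Suppose that a game escapes. Consider the interval of stages from the last one with lag 0 through the escape. In this interval, right announcements outnumber wrong ones by $W$. So its length $k$ is at least $W$, and at least half of its stages are cracked. By Lemma 2 and a union bound over intervals and their subsets, this has probability at most

$$n\sum_{k\ge W}2^k16^{-k/2}=n2^{1-W}\le\tfrac14.$$

The two matches differ with probability at most $1/4$. Hence, with probability at least $1/2$, each of the first $N'$ games ends in some $G(n+1,m)$ with $m\ge n+2-W$. Its loss is at least

$$(n+1-W)\lfloor Q/4\rfloor\varepsilon\ \ge\ \tfrac n2\lfloor Q/4\rfloor\varepsilon.$$

By Lemma 1 no game has negative loss, so the first claim follows.

Now let the player be deterministic and $N=1$. Theorem 1 covers $K<6$. Otherwise keep $Q$, $\ell$ and the gaps $v_m-v_{m+1}$ as above, and take

$$C=W=1,\qquad n=\min(\lfloor Q/2\rfloor,\lfloor K/2\rfloor-2).$$

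Lemma 1 again applies. Run the ideal match with every announcement declared wrong. This run does not involve the words $y_t$. By the union bound in the proof of Lemma 2, there are keys for which no simulation spells $z$ in a corridor or the key of an unopened gate. Fix these keys, and choose each $y_t$ to differ from the announcement at stage $t$. The actual match equals this run, and its loss is $n\lfloor Q/4\rfloor\varepsilon$. □

The constructions can be made to alternate strictly. Replace each move by a Max move and a Min move, one of which is a forced pass. Each inserted state takes the label of the state at the other end of the pass, tagged with the side that passes. This at most doubles $H$ and $K$.

## 4 Memory-Augmented Lookahead

We now give players that attain these rates. Fix a lookahead depth $\ell\ge1$, and put $p=\lceil H/\ell\rceil$. The memory holds nonterminal states $x$ at depths $\ell,2\ell,\dots,(p-1)\ell$, each with an estimate $\hat V(x)$.

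### Memory Operations

**Look.** $\mathrm{Look}(s)$ expands the tree for $\ell$ moves below $s$ and returns its minimax value, evaluating the leaves by Query. The expansion costs at most $2^\ell$ simulations.

**Query.** For terminal $s$, $\mathrm{Query}(s)$ is the outcome. For nonterminal $s$ with no similar entry, first add $s$ to the memory with $\hat V(s)=\mathrm{Look}(s)$. Let $x$ be the oldest entry similar to $s$. The *plain* player returns $\hat V(x)$, and the *optimistic* player returns $\hat V(x)+\varepsilon$.

**Update.** Only the optimistic player updates. When a real game reaches a nonterminal state $s$ at one of the stored depths, with oldest similar entry $x$, it sets

$$\hat V(x)\leftarrow\min\big(\hat V(x),\ \mathrm{Look}(s)+\varepsilon\big). \tag{2}$$

### Integrating Memory with Play

Let $s_j$ be the position at depth $j\ell$ in a real game, or the final position if the game ends during the preceding block. At each nonterminal $s_j$, the player computes $\mathrm{Look}(s_j)$ and follows a minimax strategy in the expanded tree. Whatever the opponent does,

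$$\mathrm{Query}(s_{j+1})\ge\mathrm{Look}(s_j), \tag{3}$$

where the left side is the value used in that expansion.

Entries of equal depth are pairwise dissimilar, so there are at most $K(p-1)$ entries. Either player therefore uses at most $(K+N)p2^\ell$ simulations.

**Theorem 4.** *In every $(K,\varepsilon)$-game, the following hold with at most $(K+N)p2^\ell$ simulations.*

*(a) The plain player estimates $V^*(s_0)$ within $(p-1)\varepsilon$. In a one-player game, a play with loss at most $(p-1)\varepsilon$ can be found.*

*(b) The plain player loses at most $\varepsilon(p-1)\min(p,2K)$ in each game.*

*(c) The optimistic player loses at most $2\varepsilon pN+\varepsilon Kp^2$ in $N$ games.*

*Proof.* (a) At depth $(p-1)\ell$, Look is exact. Minimax backups do not increase the largest error, and a query adds at most $\varepsilon$. Backward induction gives, at depth $j\ell$,

$$|\mathrm{Look}(s)-V^*(s)|\le(p-1-j)\varepsilon,\qquad|\mathrm{Query}(s)-V^*(s)|\le(p-j)\varepsilon. \tag{4}$$

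The case $j=0$ gives the estimate.

In a one-player game, sweep forward from $s_0$. Expand the retained states by $\ell$ moves, record the best terminal state found so far, and retain a maximal pairwise dissimilar set of the nonterminal leaves. The largest value among the retained and recorded states falls by at most $\varepsilon$ in each of the $p-1$ selections. Play to the best recorded terminal state.

(b) By (3) and (4), $V^*(s_j)-V^*(s_{j+1})\le2(p-1-j)\varepsilon$. Summing gives $\varepsilon p(p-1)$.

For the bound in terms of $K$, consider the intervals $[V^*(x)-\varepsilon,V^*(x)+\varepsilon]$ over all entries $x$ created during the match. Their total length is at most $\Lambda=2\varepsilon K(p-1)$. For any $\gamma>0$, some threshold $\theta\in[V^*(s_0)-\Lambda-\gamma,\ V^*(s_0)]$ lies outside all of them.

We claim that every value computed by $\mathrm{Look}(s)$ or $\mathrm{Query}(s)$ is at least $\theta$ exactly when $V^*(s)\ge\theta$. This holds at terminal states, and taking maxima and minima preserves it. Replacing $s$ by a similar entry $x$ also preserves it, because $|V^*(x)-\theta|>\varepsilon$. The claim follows by backward induction.

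By the claim and (3), $V^*(s_j)\ge\theta$ implies $V^*(s_{j+1})\ge\theta$. The outcome is therefore at least $\theta$. Let $\gamma$ tend to 0.

(c) For a state at depth $j\ell$, both its Look value and, if it is an entry, its stored estimate always lie in

$$[\,V^*,\ V^*+2(p-1-j)\varepsilon\,].$$

This follows by induction over the operations. An optimistic query never underestimates, and it adds at most $2\varepsilon$ to the overestimate. Update (2) only lowers an estimate, and keeps it valid since $\mathrm{Look}(s)+\varepsilon\ge V^*(s)+\varepsilon\ge V^*(x)$.

Let $d_j$ be the decrease made by the update at a nonterminal $s_j$, where $j\ge1$. By (3) and (2),

$$\mathrm{Look}(s_{j-1})\le\mathrm{Look}(s_j)+2\varepsilon+d_j.$$

The first Look value of a game is at least $V^*(s_0)$, and the last is at most the outcome. So the loss is at most $2\varepsilon p+\sum_jd_j$. Over the whole match, the decreases sum to at most $\sum_{j=1}^{p-1}2K(p-1-j)\varepsilon\le\varepsilon Kp^2$. □

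**Corollary 1.** *Under (1), all rates in the table of Section 1 hold, and*

$$\mathcal L_N=O\big(\varepsilon q\,[N+\min(NK,Nq,Kq)]\big).$$

*If also $K\ge6H$, $q\to\infty$ and $\log(KH)=o(\log T)$, then*

$$\big(\tfrac12-o(1)\big)\varepsilon q^2\ \le\ \mathcal L_1\ \le\ (1+o(1))\,\varepsilon q^2.$$

*Proof.* Take $\ell=\lfloor\log(T/(2KHN))\rfloor$ in Theorem 4. This respects the budget, and (1) gives $p\le5q$. Under the additional hypotheses, with $N=1$, we have $p=(1+o(1))q$.

The lower bounds are Theorems 1–3. For the last row of the table, $K\ge\min(N,q)$ implies $\min(NK,Nq,Kq)=\min(N,K)\min(q,K)$. □

## 5 Related Work

The closest algorithmic work is by Efroni, Ghavamzadeh, and Mannor (2020). They combine lookahead with aggregation of states of nearly equal optimal value, and obtain an asymptotic loss linear in the horizon for Markov decision processes. Theorem 4(a) is an analogue of that result. Part (c) adapts the optimistic updates and decreasing-potential argument of real-time dynamic programming (Barto, Bradtke, and Singh 1995), on which their algorithm is based. Dong, Van Roy, and Zhou (2019) obtain a linear asymptotic loss when optimal action values are aggregated.

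Quadratic bounds for particular algorithms are classical (Tsitsiklis and Van Roy 1996), and the first bound in Theorem 4(b) is the usual argument for greedy policies (Singh and Yee 1994). Scherrer and Lesner (2012) remove one factor of the horizon with non-stationary policies. Pérolat et al. (2016) extend this to zero-sum games. Those results assume that every backup or policy evaluation is approximated accurately, which similarity of optimal values does not imply.

Lower bounds for all algorithms under inexact features were given for single agents by Du et al. (2020) and Weisz et al. (2022). The latter show that a linear dependence on the horizon is optimal in their setting. The idea of hiding a large value difference behind many small ones, used in Theorem 1 and in our corridors, comes from this line of work. The gates are what allow the difference to be charged repeatedly. We know of no earlier quadratic lower bound for approximate aggregation that applies to all algorithms.

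Ishibashi, Abe, and Iwasaki (2025) study discounted Markov games in which aggregated states have optimal action values within $\varepsilon$. For discount factor $\gamma$, they bound the duality gap of an abstract equilibrium by $12\varepsilon/(1-\gamma)^3$. The gated games satisfy the corresponding assumption too. By the proof of Lemma 1, playing the same move from two similar nonterminal states gives values within $\varepsilon$. So that stronger assumption does not remove the quadratic loss.

## 6 Applications

### Adding an Offline Evaluator

Xiao, Mei, and Müller (2018) propose combining the memory with a value function learned offline. Suppose that every observed state comes with an estimate $U(s)$ satisfying $|U(s)-V^*(s)|\le\eta$, where $\eta>0$ is known.

**Corollary 2.** *Assume (1), $N=1$ and $K\ge6H$. With both similarity and $U$ available, the optimal worst-case expected loss is $\Theta(\min(\eta q,\varepsilon q^2))$. This rate is attained by using one of the two alone.*

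*Proof.* Lookahead with $U$ at its nonterminal leaves loses at most $2\eta$ per block, hence $O(\eta q)$ in total. The plain player loses $O(\varepsilon q^2)$.

For the lower bound, use the game of Theorem 2 with $\varepsilon'=\min(\varepsilon,\eta/Q)$ in place of $\varepsilon$. Set $U(s)=v_t$ for every state of stage $t$. Its error is at most $Q\varepsilon'\le\eta$. It is determined by the label, so it gives the player no further information. Under (1) we have $Q=\Theta(q)$, and the expected loss is $\Omega(\varepsilon'Q^2)$. □

### Feature Vectors

M-MCTS measures similarity through feature vectors, which leaves the player free to choose the resolution $\varepsilon$. Suppose that the player observes $\phi(s)\in[0,1]^D$, where states of equal depth satisfy

$$|V^*(s)-V^*(x)|\le\|\phi(s)-\phi(x)\|_\infty.$$

**Corollary 3.** *Fix $D\ge4$ and let $H\to\infty$. The value can be estimated within $1/8$ using $O(H^{D+1})$ simulations. To guarantee expected loss at most $1/8$ in one game, $O(H^{2D+1})$ simulations suffice and $H^{2D-7-o(1)}$ are necessary.*

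*Proof.* For the upper bounds, divide the cube into cells of side $1/(8H)$ or $1/(8H^2)$, respectively. Then apply Theorem 4 with $\ell=1$.

For the lower bound, let $Q=\lfloor H/(3D\log H)\rfloor$ and $\varepsilon=1/(Q(Q-1))$. Use the gated game with

$$n=Q-1,\quad W=1,\quad J\in[8Q,16Q),\quad \ell=(D-3)\lfloor\log(1/\varepsilon)\rfloor,\quad v_t-v_{t+1}=(Q-t)\varepsilon.$$

For large $H$ its depth is at most $H$, and its value is $1/2$. Define the features as follows.

- The first coordinate is $2v_t$. Since the gaps $v_t-v_{t+1}$ decrease, values in stages $t<t'$ differ by at most $2(v_t-v_{t'})$.
- The next two coordinates place the $O(Q)$ labels of a given stage and depth on a grid of spacing $1/Q$. Values within a stage differ by at most $1/Q$.
- For corridor states, the other $D-3$ coordinates encode the moves of the block containing the last move, on a grid of spacing $\varepsilon$. Given the depth and label, these moves determine the value, and values differ by at most $\varepsilon$. At corridor entrances and outside corridors, these coordinates are 0.

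The required inequality holds in every case. The features depend only on labels and moves, so Lemma 2 still applies. If $T\le2^\ell/(8H)$, the outcome is 0 with probability at least $3/4$, and the expected loss is at least $3/8$. Finally, $2^\ell/(8H)=H^{2D-7-o(1)}$. □

## 7 Conclusion and Future Work

In the parameter range studied here, similarity of optimal values gives an estimation error linear in $H/\log T$. With $K\ge6H$, the loss against an opponent is quadratic, and no choice of memory weights or search policy improves this worst-case rate. The constructions are adversarial and make no claim about typical positions in Go.

Three gaps remain. The leading constant in Corollary 1 lies between $1/2$ and $1$. For randomized players, the general bounds differ by logarithmic factors in $K$. For repeated games with $K<\min(N,q)$, the bounds need not match. It would also be useful to determine the dependence on $K$ in games with chance moves, where the threshold argument of Theorem 4(b) no longer applies.
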